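\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\renewcommand\>{\rangle}
\newcommand\<{\langle}
\newcommand\EE{\mathbb{E}}
\newcommand\RR{\mathbb{R}}
\newcommand\BB{\mathbb{B}}
\newcommand\Sph{\mathbb{S}}
\newcommand\bP{\mathbf{P}}
\newcommand\one{\mathbf{1}}
\newcommand\MM{\mathcal{M}}
\newcommand\cC{\mathcal{C}}
\newcommand\cF{\mathcal{F}}
\newcommand\cU{\mathcal{U}}
\newcommand\ve{\varepsilon}
\newcommand\bmu{{\bar\mu}}
\DeclareMathOperator\CAT{CAT}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\vol{vol}

\begin{document}

\title[Optimal rates for random tangent fields]
{Optimal rates in the central limit theorem for random tangent fields}
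\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Empirical tangent fields on a $\CAT(\kappa)$ space approach their
Gaussian limit uniformly at rate $n^{-\min\{1/2-1/q,\,2/d\}}$, up to
logarithms, if the measure has $q$ moments and the space of directions
has covering exponent~$d$.  The power of $n$ is optimal for every $q$
and every integer~$d$.  The central limit theorem itself needs only a
second moment and an entropy condition weaker than Dudley's, although
it can fail when the space of directions is merely compact.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

\noindent
On the real line, both the scope and the speed of the central limit
theorem (CLT) are understood.  It holds whenever the variance is
finite, and under stronger moment conditions the partial sums can be
coupled closely to sums of Gaussians \cite{KMT}.  This paper treats
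the same two questions for samples from a metric space $\MM$ with
curvature bounded above.

Points of $\MM$ cannot be added, nor can vectors in the tangent cone
at the Fr\'echet mean $\bmu$ of a measure~$\mu$.  Mattingly, Miller,
and Tran \cite{MMT} therefore pair the logarithms $X_i=\log_\bmu x_i$
of the sample points with each unit tangent vector $V$, forming the
real-valued field
$$
  G_n(V)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\<X_i,V\>-\EE\<X_i,V\>\bigr).
$$
Up to sign, this is the fluctuation of the directional derivative of
the empirical Fr\'echet function.  Their main result
\cite[Theorem~2]{MMT} is that $G_n$ converges in distribution to a
Gaussian field $G$ when $\MM$ is stratified.  They use stratification
only to cover the space $S$ of directions by $N(\ve)=O(\ve^{-d})$
balls of radius~$\ve$, and their chaining argument uses moments of
order larger than~$d$.  Lammers, Tran, and Huckemann
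\cite[Theorem~6.1]{LTH} obtain the convergence from polynomial
covering numbers and a second moment.  More generally, the
Jain--Marcus theorem for Lipschitz fields \cite{JM} applies when
Dudley's integral $\int_0^1\sqrt{\log N(\ve)}\,d\ve$ is finite.  None
of these results gives a rate.  The closest rate in the general theory
is that of Cattaneo and Yu \cite{CY}, who reach $n^{-1/\max\{d,2\}}$,
up to logarithms, for VC-type classes of Lipschitz functions of
$d$-dimensional Euclidean data with a regular density.

The linear case suggests what a Lipschitz bound overlooks.  When $\MM$
is Euclidean, the pairing is bilinear, so it is a kernel of finite
rank and $G_n$ is a finite-dimensional random vector.  At a singular
point the rank can be infinite.  However, one consequence of
bilinearity survives, namely the Cauchy--Schwarz inequality for
differences:
$$
  \bigl|\<X,V\>-\<X,W\>-\<Y,V\>+\<Y,W\>\bigr|\le\rho(X,Y)\,\rho(V,W),
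$$
where $\rho$ is the metric of the tangent cone.  Discretizing the
sample point and the direction together at scale $\ve$ consequently
costs $\ve^2$ instead of $\ve$ (Section~\ref{s:regularity}).

The main result, Theorem~\ref{t:rate}, turns this gain into a coupling
of $G_n$ with $G$ whose uniform error is
$$
  n^{-\min\{1/2-1/q,\;2/d\}}
$$
up to logarithms, for every measure with $q>2$ moments.  No density is
assumed, and the coupling handles all partial sums at once.  Thus the
curvature bound doubles the exponent $1/d$, and for bounded data the
rate $n^{-1/2}$ persists through $d=4$.  Neither term in the minimum
can be improved (Theorem~\ref{t:sharp}).  The term $2/d$ is attained
by two copies of $\RR^{d+1}$ glued along a suitable convex cone.
Geodesics from one copy to the other reflect off the cone, and small
ripples in this mirror keep the pairing far from all kernels of low
rank.

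The same inequality widens the scope of the CLT.  With a second
moment, Theorem~\ref{t:CLT} gives convergence as soon as $\log
N(\ve)=O(\ve^{-2}\log^{-a}(1/\ve))$ for some $a>1$, whereas Dudley's
condition requires $a>2$.  The power $\ve^{-2}$ is the true threshold:
the CLT can fail with $a=-2$ (Theorem~\ref{t:sharp}).

Several ingredients come from elsewhere.  The inequality above is
Reshetnyak's quadruple comparison, which Sch\"otz \cite{Sch} used to
obtain rates for Fr\'echet means.  The double discretization is a form
of blending interpolation \cite{Gor}.  The finite-dimensional coupling
is built by the martingale method of Eldan, Mikulincer, and Zhai
\cite{EMZ} and serves here only as a tool; see \cite{CMU,FSWW} for
other recent couplings in high dimension.  The contributions of this
paper are the three theorems on tangent fields and the constructions
showing that they are sharp.

\numberwithin{equation}{section}

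\section{Prerequisites}\label{s:prereqs}

\noindent
Fix a $\CAT(\kappa)$ space $\MM$ and a nonisolated point
$\bmu\in\MM$.  The terminology follows \cite{MMT}; see \cite{BH} for
the metric geometry.  Euclidean norms and inner products are written
$|u|$ and $u\cdot v$.  Positive constants $c$ and $C$ may change from
line to line.

\begin{defn}
Write $S=S_\bmu\MM$ for the completed space of directions at $\bmu$
and $T=T_\bmu\MM$ for the Euclidean cone over it, so that $S$ is the
unit sphere of~$T$.  The \emph{angular pairing} and the \emph{conical
metric} on $T$ are
$$
  \<V,W\>=\|V\|\|W\|\cos\angle(V,W),\qquad
  \rho(V,W)^2=\|V\|^2+\|W\|^2-2\<V,W\>.
$$
The cone $(T,\rho)$ is a complete $\CAT(0)$ space
\cite[Theorem~II.3.19]{BH}.
\end{defn}

\begin{defn}\label{d:nets}
Assume throughout that $S$ is compact.  An \emph{$\ve$-net} is a
subset of $S$ within $\rho$-distance $\ve$ of every point of~$S$, and
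$N(\ve)$ is the least size of one.  For $j\ge0$ put $\ve_j=2^{1-j}$
and $N_j=N(\ve_j)$, so $N_0=1$.  Fix Borel maps $\pi_j\colon S\to S$
taking at most $N_j$ values, with $\rho(V,\pi_jV)\le\ve_j$.
\end{defn}

\begin{defn}\label{d:fields}
Let $\mu$ be a probability measure for which $\log_\bmu$ is defined
almost surely.  Let $X,X_1,X_2,\ldots$ be independent with law
$(\log_\bmu)_\sharp\mu$.  Write $X=RU$ with $R=\|X\|$ and $U\in S$,
and set $\gamma_q=\|R\|_{L^q}$.  When $\gamma_2<\infty$, put
$$
  m(V)=\EE\<X,V\>,\qquad g_i(V)=\<X_i,V\>-m(V),\qquad
  G_n=\frac1{\sqrt n}\sum_{i=1}^ng_i.
$$
Then $G_n$ is the \emph{empirical tangent field}, and the centered
Gaussian process $G$ on $S$ with the covariance of $g_1$ is the
\emph{Gaussian tangent field}.  The space $\cC(S)$ of continuous
functions carries the supremum norm $\|\cdot\|_\infty$.
\end{defn}

\begin{remark}\label{r:mean}
In \cite{MMT} the point $\bmu$ is the Fr\'echet mean and $\mu$ is
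\emph{localized}: the mean is unique, the Fr\'echet function $F$ is
convex near it, and the logarithm is defined almost surely.  The
positive results below use only the last property, but the examples
have all three.  Indeed, each example is a $\CAT(0)$ cone with apex
$\bmu$ and $m\le0$ on~$S$, so $F$ is convex and
$F(tV)=F(\bmu)+t^2/2-t\,m(V)$ is minimized only at the apex.
\end{remark}

One standard maximal inequality is used repeatedly.  If
$h_1,\dots,h_n$ are independent random functions on a set of size $k$
and $\max_t|h_i(t)|\le H_i$, then symmetrization and Hoeffding's
inequality \cite[\S2.2--2.3]{VW} give
\begin{equation}\label{eq:max}
  \EE\max_t\Bigl|\sum_{i=1}^n\bigl(h_i(t)-\EE h_i(t)\bigr)\Bigr|
  \le C\Bigl(\log(2k)\sum_{i=1}^n\EE H_i^2\Bigr)^{1/2}.
\end{equation}
Likewise, the expected maximum modulus of $k$ centered Gaussians of
variance at most $v$ is at most $\sqrt{2v\log(2k)}$.

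\section{Mixed regularity of the angular pairing}\label{s:regularity}

\begin{lemma}\label{l:quad}
All $X,Y,V,W\in T$ satisfy
$$
  \bigl|\<X,V\>-\<X,W\>-\<Y,V\>+\<Y,W\>\bigr|\le\rho(X,Y)\,\rho(V,W).
$$
In particular, $|\<X,V\>-\<X,W\>|\le\|X\|\,\rho(V,W)$, so
$G_n\in\cC(S)$.
\end{lemma}
\begin{proof}
The left side equals
$\frac12|\rho(X,V)^2-\rho(X,W)^2-\rho(Y,V)^2+\rho(Y,W)^2|$, so the
claim is the quadruple comparison in the $\CAT(0)$ space $T$; see
\cite[Proposition~2.4]{Stu} or \cite[Corollary~3]{BN}.  For the second
statement, let $Y$ be the apex.
\end{proof}

\begin{prop}\label{p:lowrank}
For $j\ge0$ there are Euclidean spaces $E_j$ of dimension at most
$6N_j$ and maps $\phi_j,\psi_j\colon S\to E_j$, with $\phi_j$ Borel,
such that
$$
  |\phi_j|\le20\cdot4^{-j}\sqrt{6N_j},\qquad|\psi_j|\le1,
$$
and for all $J\ge-1$ and $U,V\in S$,
$$
  \Bigl|\<U,V\>-\sum_{j=0}^J\phi_j(U)\cdot\psi_j(V)\Bigr|\le4^{1-J}.
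$$
\end{prop}
\begin{proof}
Put $r_{-1}(U,V)=\<U,V\>$, and for $j\ge0$ put
$$
  r_j(U,V)=\<U,V\>-\<\pi_jU,V\>-\<U,\pi_jV\>+\<\pi_jU,\pi_jV\>.
$$
Lemma~\ref{l:quad} gives $|r_j|\le4^{1-j}$, which also holds for
$j=-1$.  The kernels $k_j=r_{j-1}-r_j$ satisfy $|k_j|\le20\cdot4^{-j}$
and $\<U,V\>=\sum_{j=0}^Jk_j+r_J$.  Each $k_j$ is a sum of at most six
kernels that depend on one of their arguments only through $\pi_j$
or~$\pi_{j-1}$.  Hence the span $E_j$ of the functions
$k_j(U,\cdot)$ has dimension at most $6N_j$.

By John's theorem, $E_j$ has a Euclidean norm with
$\|h\|_\infty\le|h|\le\sqrt{6N_j}\,\|h\|_\infty$.  Let
$\phi_j(U)=k_j(U,\cdot)$, and let $\psi_j(V)$ represent evaluation
at~$V$.  The map $\phi_j$ is Borel because finitely many evaluations
form coordinates on~$E_j$.
\end{proof}

\section{CLT and rates for random tangent fields}\label{s:results}

\noindent
The three theorems in this section are proved in
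Sections~\ref{s:proof-CLT}, \ref{s:proof-rate},
and~\ref{s:proof-sharp}, respectively.

\begin{theorem}[CLT beyond Dudley's condition]\label{t:CLT}
Suppose that $\gamma_2<\infty$ and
\begin{equation}\label{eq:entropy}
  \int_0^1I(\ve)\,d\ve<\infty,\quad\text{where}\quad
  I(\ve)=\inf_{0<\delta\le2}
  \Bigl(\sqrt{N(\delta)}+\delta\sqrt{\log N(\ve)}\Bigr).
\end{equation}
Then $G$ has a continuous version and $G_n\to G$ in distribution
in~$\cC(S)$.  Condition~\eqref{eq:entropy} holds if Dudley's integral
is finite.  It also holds if $\log
N(\ve)=O(\ve^{-2}\log^{-a}(1/\ve))$ as $\ve\to0$ for some $a>1$.
\end{theorem}

\begin{theorem}[Strong approximation]\label{t:rate}
Suppose that $d>0$ and
\begin{equation}\label{eq:cover}
  N(\ve)\le K\ve^{-d}\quad\text{for }0<\ve\le1,
\end{equation}
and that $\gamma_q<\infty$ for some $q\in(2,\infty]$.  Set
$$
  \beta=\min\Bigl\{\frac12-\frac1q,\ \frac2d\Bigr\}.
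$$
For each $n\ge2$, the sample $X_1,\dots,X_n$ can be coupled with
independent continuous copies $G^{(1)},\dots,G^{(n)}$ of $G$ so that
$$
  \EE\max_{l\le n}\Bigl\|\frac1{\sqrt n}\sum_{i=1}^l
  \bigl(g_i-G^{(i)}\bigr)\Bigr\|_\infty
  \le C\gamma_q\,n^{-\beta}(\log n)^{9/2},
$$
where $C$ depends only on $K$, $d$, and~$q$.  In particular, $G_n$ and
$G$ can be coupled so that $\EE\|G_n-G\|_\infty$ obeys the same bound.
\end{theorem}

\begin{cor}\label{c:as}
Under the hypotheses of Theorem~\ref{t:rate}, the whole sequence
$X_1,X_2,\ldots$ can be coupled with independent copies $G^{(i)}$ of
$G$ so that almost surely
$$
  \Bigl\|G_n-\frac1{\sqrt n}\sum_{i=1}^nG^{(i)}\Bigr\|_\infty
  =O\bigl(n^{-\beta}(\log n)^6\bigr).
$$
\end{cor}

\begin{remark}
A bound of the form~\eqref{eq:cover} is all that \cite{MMT} takes from
stratification; see Remark~1.10 and Lemma~3.5 there.  On a Euclidean
polyhedral complex of dimension $d+1$ with finitely many cells, such
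as a phylogenetic tree space, it holds with exponent~$d$.  The second
moment in Theorem~\ref{t:CLT} is needed for $G$ to exist at all,
because $R\le2\max_V\<X,V\>$ as $V$ runs over a finite $1$-net.
\end{remark}

\begin{theorem}[Sharpness]\label{t:sharp}
In each of the following, $\MM$ is a complete locally compact
$\CAT(0)$ cone, and $\mu$ is a localized measure of bounded support
whose Fr\'echet mean is the apex.
\begin{enumerate}
\item For each integer $d\ge4$ there is a closed convex cone in
$\RR^{d+1}$ with the following property.  Let $\MM$ consist of two
copies of $\RR^{d+1}$ glued along it, and let $\mu$ be uniform on the
unit sphere of the first copy.  Then \eqref{eq:cover} holds, and for
infinitely many $n$ every coupling satisfies
$$
  \bP\bigl(\|G_n-G\|_\infty\ge n^{-2/d}(\log n)^{-2}\bigr)\ge1-e^{-n}.
$$
\item For each $q\in(2,\infty]$ and $n\ge2$ there is a measure on
$\MM=\RR$ with $\gamma_q=1$ for which every coupling satisfies
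$\EE\|G_n-G\|_\infty\ge c\,n^{1/q-1/2}$, with $c$ absolute.
\item There are $\MM$ and $\mu$ with $\log
N(\ve)=O(\ve^{-2}\log^2(1/\ve))$ for which $G_n$ does not converge in
distribution in~$\cC(S)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus $\beta$ cannot be increased in Theorem~\ref{t:rate}, for any $q$,
when $d\le4$ or $d$ is an integer.  This is optimality over all spaces
satisfying~\eqref{eq:cover}.  Particular spaces can have faster rates,
and the cone in part~(1) is not asserted to have smooth boundary.  The
best powers of the logarithms in Theorems~\ref{t:CLT} and~\ref{t:rate}
are not determined here.
\end{remark}

\section{Proof of the CLT}\label{s:proof-CLT}

\begin{proof}[Proof of Theorem~\ref{t:CLT}]
Fix $j\ge1$ and $\delta\in(0,2]$.  Let $\pi$ be a Borel nearest-point
map to a $\delta$-net of size~$N(\delta)$.  Put
$\Delta(U,V)=\<U,\pi_jV\>-\<U,\pi_{j-1}V\>$ and split
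$$
  R_i\Delta(U_i,V)=R_i\Delta(\pi U_i,V)
  +R_i\bigl(\Delta(U_i,V)-\Delta(\pi U_i,V)\bigr).
$$
Since $\rho(\pi_jV,\pi_{j-1}V)\le3\ve_j$, Lemma~\ref{l:quad} gives
$|\Delta|\le3\ve_j$.  The centered sum of the first terms is therefore
bounded, uniformly in $V$, by
$$
  3\ve_j\sum_P\Bigl|\sum_{i=1}^n
  \bigl(R_i\one_{\pi U_i=P}-\EE R\one_{\pi U=P}\bigr)\Bigr|,
$$
where $P$ runs over the net.  By Cauchy--Schwarz, this has expectation
at most $3\ve_j\gamma_2\sqrt{nN(\delta)}$.

By Lemma~\ref{l:quad} again, the second term is at most
$3\ve_j\delta R_i$ in modulus.  It depends on $V$ only through the pair
$(\pi_jV,\pi_{j-1}V)$, which takes at most $N_j^2$ values.
Apply~\eqref{eq:max} and optimize over $\delta$ to get
$$
  \EE\|G_n\circ\pi_j-G_n\circ\pi_{j-1}\|_\infty
  \le C\gamma_2\,\ve_jI(\ve_j)
  \le2C\gamma_2\int_{\ve_{j+1}}^{\ve_j}I(\ve)\,d\ve,
$$
the last step because $I$ is nonincreasing.  As $G_n$ is continuous,
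summing over $j>k$ yields
$$
  \sup_n\EE\|G_n-G_n\circ\pi_k\|_\infty
  \le C\gamma_2\int_0^{\ve_{k+1}}I(\ve)\,d\ve\longrightarrow0
  \quad\text{as }k\to\infty.
$$
This is the finite partition criterion for asymptotic tightness
\cite[Theorem~1.5.6]{VW}, applied to the fibers of~$\pi_k$.  Together
with the finite-dimensional CLT, it shows that $G_n$ converges in
$\ell^\infty(S)$ to a tight version of~$G$ \cite[Theorem~1.5.4]{VW}.
The $G_n$ lie in the closed subspace $\cC(S)$, so the limit does too,
and the convergence takes place there.

Taking $\delta=2$ shows that Dudley's condition
implies~\eqref{eq:entropy}.  Under the last hypothesis of the theorem,
take $\delta=\log^{-1/2}(1/\ve)$.  Then $\log
N(\delta)=o(\log(1/\ve))$, so for small $\ve$,
$$
  I(\ve)\le\ve^{-1/2}+C\ve^{-1}\log^{-(1+a)/2}(1/\ve).
$$
This is integrable at $0$ when $a>1$.
\end{proof}

\section{Proof of the strong approximation}\label{s:proof-rate}

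\subsection{A coupling for bounded vectors}

The next lemma uses the coupling from the proof of
\cite[Theorem~10]{EMZ}, estimated in operator norm instead of
Hilbert--Schmidt norm.  No novelty is claimed for it.  The proof is
included to keep the paper self-contained.

\begin{lemma}\label{l:coupling}
Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in the
unit ball of $\RR^k$, and let $\cU$ be a finite nonempty subset of
that ball.  Put $\ell=\log(3kn|\cU|)$.  Then $\Xi=\sum_i\xi_i$ can be
coupled with a centered Gaussian vector $Z$ of the same covariance so
that, with $C$ absolute,
$$
  \EE\max_{u\in\cU}|u\cdot(\Xi-Z)|\le C\ell^{5/2}.
$$
\end{lemma}
\begin{proof}
Partition the ball into finitely many Borel sets of diameter at most
$1/n$, and replace each $\xi_i$ by its conditional expectation given
its cell.  This moves $\Xi$ by at most $1$ and lowers its covariance
by a matrix between $0$ and the identity.  The lost covariance is
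restored by adding an independent Gaussian to~$Z$.  The total cost is
at most $1+\sqrt{2\ell}$, so assume each $\xi_i$ has finite support.

\emph{Embedding.}
List the values $y_1,\dots,y_r$ of $\xi_i$ in order of nonincreasing
norm, and put $c_j=\EE[\xi_i\mid\xi_i\in\{y_j,\dots,y_r\}]$.  Then
$c_1=0$ and $c_r=y_r$, and for $j<r$ the point $c_j$ lies strictly
between $y_j$ and~$c_{j+1}$.  Starting with $j=1$, run a Brownian
motion along that segment from $c_j$ until it hits an endpoint.  Stop
at $y_j$, or else continue from~$c_{j+1}$.  By optional stopping, the
final position has the law of~$\xi_i$.  Hence
$$
  \xi_i=\int_0^\infty e_{i,t}\,db_{i,t},\qquad
  |e_{i,t}|=\one_{t\le\tau_i},
$$
for independent real Brownian motions $b_i$, with $e_i$ predictable
and $\tau_i$ a stopping time for~$b_i$.  The martingale stays in the
unit ball, so the conditional expectation of $(\tau_i-t)_+$ at time
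$t$ is at most~$1$.  Iterating Markov's inequality gives
$\EE(\tau_i-2j)_+\le\bP(\tau_i>2j)\le2^{-j}$.

Let $A_t=\sum_ie_{i,t}e_{i,t}^\top$ and $\bar A_t=\EE A_t$.  Let
$\Pi_t$ be the projection onto $\ker A_t$, let $B'$ be an independent
Brownian motion in $\RR^k$, and write $\dagger$ for the pseudoinverse.
By L\'evy's characterization,
$dB_t=(A_t^{1/2})^\dagger\sum_ie_{i,t}\,db_{i,t}+\Pi_t\,dB'_t$ defines
a Brownian motion, and $\Xi=\int_0^\infty A_t^{1/2}\,dB_t$.  Set
$Z=\int_0^\infty\bar A_t^{1/2}\,dB_t$.  This vector is Gaussian with
covariance $\int_0^\infty\bar A_t\,dt=\Cov\Xi$.

\emph{Square roots.}
Fix $t$ and omit it from the notation.  Matrix norms are operator
norms.  For $s>0$ put
$$
  D_s=(\bar A+s)^{-1/2}(A-\bar A)(\bar A+s)^{-1/2}.
$$
This is the centered sum of independent positive semidefinite matrices
of norm at most $1/s$ whose means add up to at most the identity.  The
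sum of their variances therefore has norm at most~$1/s$.  The matrix
Bernstein inequality \cite[Theorem~1.4]{Tro} gives
$\bP(\|D_s\|\ge x)\le2k\exp(-sx^2/(2+2x/3))$, so
$\EE\|D_s\|^2\le C\ell/s$ for $s\ge\ell$.  Also $\|D_s\|\le n/s$.  In
the identity
$$
  A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty s^{1/2}
  \bigl((\bar A+s)^{-1}-(A+s)^{-1}\bigr)\,ds,
$$
the difference of resolvents has norm at most
$s^{-1}\min\{1,2\|D_s\|\}$, since both lie between $0$ and $s^{-1}$
and $A+s=(\bar A+s)^{1/2}(1+D_s)(\bar A+s)^{1/2}$.  Minkowski's
inequality now bounds $(\EE\|A^{1/2}-\bar A^{1/2}\|^2)^{1/2}$ by
$$
  \int_0^\ell\frac{ds}{\sqrt s}
  +C\sqrt\ell\int_\ell^{\ell n^2}\frac{ds}s
  +\int_{\ell n^2}^\infty\frac{2n\,ds}{s^{3/2}}\le C\ell^{3/2}.
$$

\emph{Conclusion.}
Let $\Theta=\int_0^\infty\|A_t^{1/2}-\bar A_t^{1/2}\|^2\,dt$ and
$t_0=2\lceil\log_2n\rceil$.  For $t>t_0$, bound the integrand by $\tr
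A_t+\tr\bar A_t$.  Then
$$
  \EE\Theta\le Ct_0\ell^3+2\sum_i\EE(\tau_i-t_0)_+\le C\ell^4.
$$
Each $u\cdot(\Xi-Z)$ is the limit of a continuous martingale with
quadratic variation at most $\Theta$, so $\EE\exp(\pm\lambda\,
u\cdot(\Xi-Z)-\lambda^2\Theta/2)\le1$ for $\lambda>0$.  Summing over
$u$ and both signs and using Jensen's inequality gives
$$
  \lambda\,\EE\max_{u\in\cU}|u\cdot(\Xi-Z)|
  \le\log(2|\cU|)+\lambda^2\,\EE\Theta/2.
$$
Take $\lambda=\ell^{-3/2}$.
\end{proof}

\subsection{Resolving each sample point at its own scale}

Long vectors $X_i$ are rare, so they are resolved more coarsely than
short ones.  This is why the moment and the dimension enter the rate
through a minimum.

\begin{proof}[Proof of Theorem~\ref{t:rate}]
By scaling $X$, assume $\gamma_q=1$.  Define $p\in(2,q]$ by
$1/p=1/2-\beta$.  Increase $d$ to $2/\beta$, which
preserves~\eqref{eq:cover}.  Then
\begin{equation}\label{eq:balance}
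  \frac1p+\frac2d=\frac12,
\end{equation}
so Proposition~\ref{p:lowrank} gives $|\phi_j|\le
C2^{j(d/2-2)}=C2^{jd/p}$.

\emph{Decomposition.}
Put $\omega=\max\{1,R^p\}$ if $p<\infty$ and $\omega=1$ if
$p=\infty$.  In both cases $R\le\omega^{1/p}$ and $\EE\omega\le2$.
Let $J=J(X)$ be the largest $j\ge0$ with $\omega2^{jd}\le n$, or $-1$
if there is none.  With $j$ running over $0\le j\le d^{-1}\log_2n$,
define
$$
  Y(X)=\bigl(R\,\phi_j(U)\one_{j\le J}\bigr)_j,\qquad
  \Psi(V)=\bigl(\psi_j(V)\bigr)_j.
$$
These vectors lie in a Euclidean space of dimension at most $Cn$.
Each nonzero block of $Y$ has norm at most
$C(\omega2^{jd})^{1/p}\le Cn^{1/p}$, so
$$
  |Y|\le Cn^{1/p}\sqrt{\log n},\qquad|\Psi|\le C\sqrt{\log n}.
$$
Let $h(X,V)=\<X,V\>-Y(X)\cdot\Psi(V)$.  Since $\omega2^{(J+1)d}>n$,
Proposition~\ref{p:lowrank} and~\eqref{eq:balance} give
\begin{equation}\label{eq:rem}
  |h(X,V)|\le R\,4^{1-J}\le16\,\omega^{1/p}(\omega/n)^{2/d}
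  =16\sqrt\omega\,n^{-\beta}.
\end{equation}

\emph{Coupling.}
Consider the at most $3n$ dyadic intervals $(r2^s,(r+1)2^s]$ that meet
$\{1,\dots,n\}$ and have $0\le s\le\log_2n$.  Let $a_i$ be the
indicator vector of those containing~$i$.  Let $b_l$ be the indicator
vector of those that partition $(0,l]$ according to the binary
expansion of~$l$.  Then $a_i\cdot b_l=\one_{i\le l}$, and $|a_i|^2$
and $|b_l|^2$ are at most $1+\log_2n$.

Let $(G^{(i)},Z_i)$ be independent centered jointly Gaussian pairs,
each with the covariance of $(g_1,Y(X_1))$.  By Theorem~\ref{t:CLT},
the $G^{(i)}$ can be taken continuous.  The vectors
$$
  \Xi=\sum_i\bigl(Y(X_i)-\EE Y(X)\bigr)\otimes a_i
  \quad\text{and}\quad Z=\sum_iZ_i\otimes a_i
$$
have the same covariance.  Fix a $(1/n)$-net $D\subseteq S$ of size at
most~$Kn^d$.  After rescaling, Lemma~\ref{l:coupling} couples $\Xi$
with $Z$ so that
\begin{equation}\label{eq:main}
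  \EE\max_{V\in D,\ l\le n}\bigl|(\Xi-Z)\cdot(\Psi(V)\otimes b_l)\bigr|
  \le Cn^{1/p}(\log n)^{2}(\log n)^{5/2}.
\end{equation}
The spaces $T$ and $\cC(S)$ are Polish, so this coupling extends to
the underlying variables: draw $(X_i)_i$ from its conditional law
given $\Xi$, and draw $(G^{(i)},Z_i)_i$ from its conditional law
given~$Z$.

\emph{Remainders.}
Put $\zeta_i(V)=G^{(i)}(V)-Z_i\cdot\Psi(V)$.  Then
\begin{align*}
  \sum_{i\le l}\bigl(g_i-G^{(i)}\bigr)(V)
  ={}&(\Xi-Z)\cdot(\Psi(V)\otimes b_l)\\
  &+\sum_{i\le l}\bigl(h(X_i,V)-\EE h(X,V)\bigr)-\sum_{i\le l}\zeta_i(V).
\end{align*}
The $\zeta_i(V)$ are centered Gaussians, independent in $i$, with the
variance of $h(X,V)$.  By \eqref{eq:rem}, \eqref{eq:max}, and the
Gaussian counterpart of~\eqref{eq:max}, each sum in the second line
has expected maximum modulus at most $Cn^{1/2-\beta}\sqrt{\log n}$
over $V\in D$ and $l\le n$.

It remains to pass from $D$ to~$S$.  Moving $V$ by at most $1/n$
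changes $g_i(V)$ by at most $(R_i+\EE R)/n$.  Since
$\EE(G(V)-G(W))^2\le\rho(V,W)^2$, Dudley's bound
\cite[Corollary~2.2.8]{VW} and~\eqref{eq:cover} give
$$
  \EE\sup_{\rho(V,W)\le1/n}|G(V)-G(W)|\le Cn^{-1}\sqrt{\log n}.
$$
Summed over $i\le n$, these errors have expectation at most
$C\sqrt{\log n}$.  Add them and the two remainders to~\eqref{eq:main},
recall that $1/p=1/2-\beta\ge0$, and divide by~$\sqrt n$.  The last
claim of the theorem is the case $l=n$, because
$n^{-1/2}\sum_{i\le n}G^{(i)}$ has the law of~$G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:as}]
Apply Theorem~\ref{t:rate} independently on consecutive blocks of
lengths $2^k$ for $k\ge1$.  Let $\Delta_k$ be the largest norm of an
unnormalized partial sum of $g_i-G^{(i)}$ within block~$k$.  Then
$\sum_k2^{-k(1/2-\beta)}k^{-6}\Delta_k$ has finite expectation.  The
weights decrease in $k$, so $\sum_{k\le
r}\Delta_k=O(2^{r(1/2-\beta)}r^6)$ almost surely.  Take $r$ to be the
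index of the block containing~$n$.
\end{proof}

\section{Proof of sharpness}\label{s:proof-sharp}

\noindent
The first three subsections prove Theorem~\ref{t:sharp}(1), with the
integer $d\ge4$ fixed.  The last one proves parts (2) and~(3).

\subsection{Convex mirrors}

For $(u,h)\in\RR^{d-1}\times\RR$, let $[u,h]\in\Sph^d$ be the unit
vector in the direction of $(u,h,1)$.  This chart carries straight
lines to great circles.  Let $\BB$ be the closed unit ball of
$\RR^{d-1}$.  Let $\cF$ be the set of continuous concave functions
$f\colon\BB\to[-1,0]$ with $f(0)=0$; it is complete in the supremum
norm.

\begin{defn}
For $f\in\cF$, put $B_f=\{[u,h]:u\in\BB,\ -1\le h\le f(u)\}$.  Let
$\MM_f$ be two copies of $\RR^{d+1}$ glued along the closed convex
cone over~$B_f$.
\end{defn}

The space $\MM_f$ is $\CAT(0)$ and contains both copies isometrically
\cite[Theorem~II.11.1]{BH}.  A shortest path between the copies meets
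the ray through some $P\in B_f$.  Unfolding the two planar sectors
adjacent to that ray shows that $\MM_f$ is a Euclidean cone, and that
unit vectors $x$ in the first copy and $V$ in the second have pairing
$$
  k_f(x,V)=\cos\min\{\pi,\theta_f(x,V)\},\qquad
  \theta_f(x,V)=\min_{P\in B_f}\bigl(\angle(x,P)+\angle(P,V)\bigr).
$$
Here and in the rest of this subsection, $\angle$ is the usual
distance on~$\Sph^d$.  The space of directions is a union of two round
spheres, so \eqref{eq:cover} holds.  Let $\mu$ be uniform on the first
sphere.  For $V$ in either sphere, $\<x,V\>\le x\cdot V$.  Thus
$m\le0$, and Remark~\ref{r:mean} applies.

Call $f\in\cF$ \emph{parabolic} if $f>-1$ and, for some
$\delta\in(0,1/2)$, the function $f+\delta|u|^2$ is concave and
vanishes near~$0$.  Parabolic functions are dense in $\cF$, because
any $f_0\in\cF$ is within $3\delta$ of
$(1-\delta)\min\{f_0+\delta,0\}-\delta|u|^2$.  Fix a parabolic $f$, on
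which constants may now depend.  Put $x_0=[0,1]$ and
\begin{align*}
  L(x,V,u,h)&=\angle(x,[u,h])+\angle([u,h],V),\\
  \Lambda(x,V,u)&=L(x,V,u,f(u)).
\end{align*}
Volumes are taken in the chart.

\begin{lemma}\label{l:mirror}
There are $r\in(0,1/2)$ and a closed coordinate cube $Q$ centered at
$x_0$ such that the following hold for $x,x',V\in Q$.
\begin{enumerate}
\item $f(u)=-\delta|u|^2$ for $|u|\le r$.  On $\Omega=\{|u|\le r,\
-r\le h\le0\}$, the function $L$ is smooth, with $\partial_hL\le-1$
and $\pi/3\le L\le2\pi/3$.  Every $\tilde f\in\cF$ satisfies
$$
  \theta_{\tilde f}(x,V)=\min_{|u|\le r}L(x,V,u,\tilde f(u)).
$$
\item There is a smooth symmetric function $z=z(x,V)$ with $|z|\le
r/2$ such that $\Lambda(x,V,u)\ge\Lambda(x,V,z)+|u-z|^2/2$ for $|u|\le
r$.
\item The image of volume on $Q$ under $z(\cdot,V)$ has density at
most~$C$.
\item For $\ve>0$ and distinct $u,u'$ of norm at most $r$,
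$$
  \vol\bigl\{W\in Q:|z(x,W)-u|\le\ve,\ |z(x',W)-u'|\le\ve\bigr\}
  \le\frac{C\ve^d}{|u-u'|}.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $r$ small, and then $Q$ small in terms of~$r$.  The formula
$$
  \cos\angle([y,1],[u,h])
  =\frac{1+h+y\cdot u}{\sqrt{2+|y|^2}\sqrt{1+h^2+|u|^2}}
$$
shows that $L(x_0,x_0,\cdot,\cdot)$ has its unique minimum on
$\BB\times[-1,0]$ at $(0,0)$, where $L=\pi/2$ and $\partial_hL=-2$.
This gives the bounds on~$\Omega$.  By compactness, for small $Q$
every point of $\BB\times[-1,0]$ with $L\le L(x,V,0,0)$ lies
in~$\Omega$.  As $[0,0]\in B_{\tilde f}$, every minimizer over
$B_{\tilde f}$ lies in $\Omega$.  It then lies on the graph of $\tilde
f$, since $\partial_hL<0$.  This proves~(1).

The same formula gives
$$
  \Lambda([y,1],x_0,u)=\frac\pi2+(1+2\delta)|u|^2-y\cdot u
  +\frac{|y|^2}4+O\bigl(|y|^3+|u|^3\bigr).
$$
So the Hessian of $\Lambda$ in $u$ is at least the identity near
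$(x_0,x_0,0)$, and the implicit function theorem supplies a smooth
critical point~$z$.  It is symmetric in $x$ and $V$ by uniqueness,
which proves~(2).  The derivative of $z([y,h],V)$ in $y$ equals
$(2+4\delta)^{-1}$ times the identity at $(x_0,x_0)$.  For small $Q$,
the maps $y\mapsto z([y,h],V)$ are therefore uniformly bi-Lipschitz,
which proves~(3).

For (4), consider the unit tangent vectors at $[z,f(z)]$ pointing to
$x$ and to $W$, where $z=z(x,W)$.  Their components along the graph of
$f$ cancel because $z$ is critical.  Both vectors are close to the
upward normal, so their normal components agree.  Hence $W$ lies on
the reflection of the ray from~$x$.  In the chart, the ray from $x$
reflected at $[u,f(u)]$ lies on a line
$$
  y_{x,u}(h)=u+(h-f(u))\,s(x,u),
$$
whose slope $s$ is smooth near $(x_0,0)$ and vanishes at that point.
Thus we may assume that $s$ is Lipschitz with $|s|\le1$.

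Any point $W=[y,h]$ of the set in (4) then has
$$
  |y-y_{x,u}(h)|\le C\ve\quad\text{and}\quad|y-y_{x',u'}(h)|\le C\ve.
$$
So the affine function $\Delta=y_{x,u}-y_{x',u'}$ has norm at most
$C\ve$ at the height of each such point.  On the other hand,
$|\Delta(f(u))|\ge|u-u'|/2$, since $f$ is $\frac12$-Lipschitz on
$\{|u|\le r\}$.  Extrapolating $\Delta$ from two such heights $h_1\ne
h_2$ to the height $f(u)$ gives $|u-u'|\le C\ve/|h_1-h_2|$.  The
heights therefore lie in an interval of length $C\ve/|u-u'|$, and each
horizontal slice has volume at most~$C\ve^{d-1}$.
\end{proof}

\subsection{Ripples force high rank}

For a square-integrable kernel $k$ with singular values $s_1\ge
s_2\ge\cdots$, let
$$
  \alpha_M(k)=\Bigl(\sum_{j>M}s_j^2\Bigr)^{1/2}.
$$
This is the $L^2$ distance from $k$ to the kernels of rank at
most~$M$.  For $k_f$, use the uniform probability measure on each
factor~$\Sph^d$.

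\begin{prop}\label{p:ripple}
For some $f\in\cF$, the inequality $\alpha_M(k_f)>M^{-2/d}/\log M$
holds for infinitely many~$M$.
\end{prop}
\begin{proof}
For $l\ge2$, let $\cF_l$ be the set of $f$ satisfying the inequality
for some $M\ge l$.  It is open, because $\|k_f-k_{\tilde
f}\|_\infty\le2\|f-\tilde f\|_\infty$.  By Baire's theorem, it
suffices to show that $\cF_l$ meets every neighborhood of each
parabolic~$f$.  Fix such an $f$, with the notation of
Lemma~\ref{l:mirror}.

\emph{Perturbation.}
Fix a nonzero smooth function $\varphi$ with compact support in
$(0,1)^{d-1}$.  For small $\ve,\eta>0$ and signs $\sigma_\nu=\pm1$,
put
$$
  w(u)=\sum_\nu\sigma_\nu\varphi(u/\ve-\nu),\qquad
  \tilde f=f+\eta\ve^2w.
$$
The sum is over those $\nu\in\mathbb Z^{d-1}$ whose cell
$\ve(\nu+[0,1]^{d-1})$ lies in $\{|u|\le r\}$.  If
$\eta\|\nabla^2\varphi\|_\infty\le2\delta$, then $\tilde f$ is
concave.  It agrees with $f$ near $0$, so its maximum is $\tilde
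f(0)=0$.  Hence $\tilde f\in\cF$ for small~$\ve$.  Until $\eta$ is
fixed below, constants are independent of $\ve$, $\eta$, and the signs.

For $x,V\in Q$, the function $E(u)=L(x,V,u,\tilde f(u))-\Lambda(x,V,u)$
satisfies
$$
  E(u)=\eta\ve^2w(u)\int_0^1
  \partial_hL\bigl(x,V,u,f(u)+t\eta\ve^2w(u)\bigr)\,dt,
$$
so it is $C\eta\ve$-Lipschitz on $\{|u|\le r\}$.  Since
$t^2/2-C\eta\ve t\ge-C^2\eta^2\ve^2/2$ for all $t$, parts (1) and~(2)
of Lemma~\ref{l:mirror} give
$$
  \theta_f+E(z)-C\eta^2\ve^2\le\theta_{\tilde f}\le\theta_f+E(z).
$$
Taking cosines shows that, uniformly on $Q\times Q$,
\begin{equation}\label{eq:linear}
  k_{\tilde f}-k_f=\eta\ve^2\bigl(H+O(\eta)\bigr),\qquad
  H(x,V)=b(x,V)\,w(z(x,V)),
\end{equation}
where $b=-\sin\theta_f\cdot\partial_hL(x,V,z,f(z))$ lies between $1/2$
and~$C$.

\emph{Singular values.}
Let $s_j$ be the singular values of $H$ on $Q\times Q$, with respect
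to volume.  Let $\Phi$ be the $\mathbb Z^{d-1}$-periodic extension
of~$\varphi^2$.  For small $\ve$ and any signs,
$$
  \sum_js_j^2=\int_{Q^2}H^2\ge\frac14\int_{Q^2}\Phi(z/\ve)\ge c_0>0.
$$
Indeed, $z$ has a density by Lemma~\ref{l:mirror}(3), so the last
integral tends to $\vol(Q)^2\int\varphi^2$ as $\ve\to0$.  Next,
$$
  \sum_js_j^4=\int_{Q^4}H(x,V)H(x',V)H(x,V')H(x',V').
$$
Average this over independent uniform signs.  The averaged integrand
is bounded, and it vanishes unless the four values of $z$ split into
two pairs, each lying in a single cell.  There are three possible
pairings.

In two of them, $z(x,V')$ and $z(x',V')$ are within $C\ve$ of $z(x,V)$
and $z(x',V)$, in one order or the other.  Integrate first over $V'$
using Lemma~\ref{l:mirror}(4).  These pairings contribute at most
$$
  C\ve^d\int_{Q^3}\frac{dx\,dx'\,dV}{|z(x,V)-z(x',V)|}\le C\ve^d,
$$
by Lemma~\ref{l:mirror}(3) and local integrability of $1/|u|$
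on~$\RR^{d-1}$.  The third pairing matches $z(x,V)$ with $z(x',V)$.
As $z$ is symmetric, exchanging $(x,x')$ with $(V,V')$ turns it into
one of the first two.

Some choice of signs therefore has $\sum_js_j^4\le C\ve^d$, and then
$\sum_{j\le2M}s_j^2\le(2MC\ve^d)^{1/2}$ by Cauchy--Schwarz.  Taking
$M=\lfloor c_1\ve^{-d}\rfloor$ with $c_1$ small gives
$\alpha_{2M}(H)^2\ge c_0/2$.

\emph{Conclusion.}
Fix $\eta$ so small that the term $O(\eta)$ in~\eqref{eq:linear} has
$L^2$ norm at most $\frac12\sqrt{c_0/2}$.  Restricting a kernel to
$Q\times Q$ does not increase its rank, and volume on $Q$ is
comparable to spherical measure.  Hence, for all small $\ve$,
$$
  \alpha_M(k_{\tilde f})+\alpha_M(k_f)\ge\alpha_{2M}(k_{\tilde f}-k_f)
  \ge c\,\ve^2\ge c\,M^{-2/d}.
$$
So $f$ or $\tilde f$ lies in $\cF_l$ once $\ve$ is small enough, and
$\tilde f\to f$ as $\ve\to0$.
\end{proof}

\subsection{From rank to couplings}

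The last step is a standard comparison of entropy with Gaussian small
ball probabilities.

\begin{proof}[Proof of Theorem~\ref{t:sharp}\,(1)]
Take $f$ and a large $M$ from Proposition~\ref{p:ripple}, and let
$\MM=\MM_f$.  Restrict $G$ to the second sphere and regard it as an
element of $L^2(\Sph^d)$.  Its covariance eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$ are the squared singular values of
$k_f(x,V)-m(V)$.  This kernel differs from $k_f$ by rank at most one,
so
$$
  \tau:=\sum_{j\ge M}\lambda_j\ge\alpha_M(k_f)^2.
$$
Put $t=M/(2\tau)$.  Then $\prod_j(1+2t\lambda_j)\ge2^M$.  Indeed, if
$2t\lambda_M\ge1$ then the first $M$ factors suffice, and otherwise
$1+2t\lambda_j\ge2^{2t\lambda_j}$ for all $j\ge M$.  For any fixed
$g\in L^2(\Sph^d)$, Gaussian integration gives
$\EE e^{-t\|G-g\|_2^2}\le\prod_j(1+2t\lambda_j)^{-1/2}$.  Therefore
\begin{equation}\label{eq:smallball}
  \bP\bigl(\|G-g\|_2\le\sqrt\tau/2\bigr)\le e^{M/8}2^{-M/2}\le e^{-M/5}.
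\end{equation}

Let $n=\lfloor M/(30d\log M)\rfloor$.  Moving every $X_i$ to a nearest
point of a minimal $n^{-2}$-net of the first sphere changes $G_n$ by
at most $n^{-3/2}$, by Lemma~\ref{l:quad}.  The resulting field lies
in a deterministic set of size at most $(Cn^{2d})^n\le e^{M/10}$.
Apply~\eqref{eq:smallball} to each member of that set.  Under any
coupling, with probability at least $1-e^{-M/10}\ge1-e^{-n}$,
$$
  \|G_n-G\|_\infty\ge\frac{M^{-2/d}}{2\log M}-n^{-3/2}.
$$
Since $M\le Cn\log n$ and $2/d<1$, the right side exceeds
$n^{-2/d}(\log n)^{-2}$ when $M$ is large.
\end{proof}

\subsection{Heavy tails and large entropy}

\begin{proof}[Proof of Theorem~\ref{t:sharp}\,(2)]
This is the usual lattice obstruction.  Let $X=\pm n^{1/q}$ with
probability $1/(2n)$ each, and let $X=0$ otherwise.  Then
$n^{1/2-1/q}G_n(1)$ is an integer, while $n^{1/2-1/q}G(1)$ is standard
normal.  Let $c$ be the expected distance from a standard normal
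variable to~$\mathbb Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}\,(3)]
For $l\ge1$ put
$$
  M_l=2^{4^l},\qquad s_l=(\log M_l)^{-1/2},\qquad t_l=M_l^{-1/2}\log M_l.
$$
Both $s_l$ and $t_l$ are less than $1$, and $t_l\le Cs_l$.  Build a
complex $Y_l$ as follows.  At a point $o$, attach a segment $oa_i$ of
length $s_l$ for each $i\le M_l$, and a segment $ob_A$ of length $t_l$
for each $A\subseteq\{1,\dots,M_l\}$.  Whenever $i\in A$, fill in a
Euclidean rectangle with sides $oa_i$ and~$ob_A$.

This complex is contractible.  Its link at $o$ is a simple bipartite
graph with edges of length $\pi/2$, and its other vertex links are
trees.  So $Y_l$ is $\CAT(0)$ by the link condition
\cite[Chapter~II.5]{BH}.  The distance from $a_i$ to $b_A$ is
$(s_l^2+t_l^2)^{1/2}$ if $i\in A$.  Otherwise it is $s_l+t_l$, because
the path through $o$ is then a local geodesic.

The wedge $Y$ of all the $Y_l$ at $o$ is a compact $\CAT(0)$ space.
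Let $S$ be $[0,1]\times Y$ together with one extra point $*$ at
distance $\pi$ from all others.  Then $S$ is compact and $\CAT(1)$, so
the Euclidean cone $\MM$ over it is $\CAT(0)$
\cite[Theorem~II.3.14]{BH}.

To cover $Y$ at a small scale $\ve$, use one ball for all $Y_l$ with
$s_l+t_l\le\ve$.  There remain $O(\log(1/\ve))$ indices $l$, each with
$\log M_l\le C\ve^{-2}$.  If $t_l\le\ve/2$, then $CM_l/\ve$ balls
cover~$Y_l$.  Otherwise $M_l\le C\ve^{-2}\log^2(1/\ve)$, and
$CM_l2^{M_l}\ve^{-2}$ balls suffice.  Hence $\log
N(\ve)=O(\ve^{-2}\log^2(1/\ve))$.

Give mass $1/2$ to the unit vector $*$, and mass $p_l=2^{-l-1}/M_l$ to
each unit vector $x_i=(1,a_i)$ with $a_i\in Y_l$.  The mass at $*$
forces $m\le0$, so Remark~\ref{r:mean} applies.  Fix $l$ and put
$V_A=(0,b_A)$.  The distances computed above give
$$
  \<x_i,V_A\>-\<x_i,V_\varnothing\>=v_l\one_{i\in A},
$$
where
$$
  v_l=\cos\sqrt{1+s_l^2+t_l^2}-\cos\sqrt{1+(s_l+t_l)^2}\ge c\,s_lt_l.
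$$
The pairing of $V_A$ with any other atom does not depend on~$A$.  Thus
$G(V_A)-G(V_\varnothing)=v_l\sum_{i\in A}\zeta_i$ for centered
Gaussians $\zeta_i$ of variance $p_l(1-p_l)$.  It follows that
$$
  \EE\max_A\bigl(G(V_A)-G(V_\varnothing)\bigr)
  =v_l\sum_i\EE(\zeta_i)_+
  \ge c\,s_lt_l\sqrt{2^{-l}M_l}\ge c\,2^{l/2}.
$$
This is unbounded in $l$, so by Fernique's theorem $G$ has no
continuous version.  Any limit of $G_n$ in $\cC(S)$ would be such a
version.
\end{proof}

\end{document}
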